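# Hidden Saddles and Iterated Logarithms in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow over a 2-layer diagonal linear network with initialisation scale $\alpha\to0$ is known to jump between saddles at times proportional to $\ln(1/\alpha)$, and an explicit algorithm lists these saddles. We ask whether this list is complete, and show that it is not. A single jump can conceal further saddles, at which the flow stalls for a time of order $\ln\ln(1/\alpha)$, $\ln\ln\ln(1/\alpha)$, or any further iterate of the logarithm. We prove that nothing else can happen. For every dataset, the trajectory is a finite sum of time-shifted heteroclinic orbits, up to an error which vanishes uniformly over all times. The shifts are finite linear combinations of iterated logarithms. We compute them, together with the saddles, by an algorithm which calls itself on every plateau.

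## 1 Introduction

Networks trained from a small initialisation often learn in stages: long plateaus near saddles of the loss alternate with short transitions. Diagonal linear networks are the model in which this behaviour is best understood. Their gradient flow selects a solution of minimum $\ell_1$-norm [12], and it reaches this solution incrementally [1].

Pesme and Flammarion [10] identified the stages for all features in general position. After time is accelerated by a factor $\ln(1/\alpha)$, the iterates converge to a piecewise constant process, whose values and jump times are the outputs of a *saddle-to-saddle algorithm*. This description has since been extended to general mirror flows [2] and to other diagonal architectures [13].

The acceleration, however, collapses every interval of length $o(\ln(1/\alpha))$ to a point. A plateau whose length diverges more slowly would appear on the training curve and be absent from the limit. This raises the question we study: **does the saddle-to-saddle algorithm find every saddle at which the flow stalls, and if not, how long can a plateau last?**

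The first part has a negative answer already for

$$X=\begin{pmatrix}1&1&1\\0&1&1\\0&0&1\end{pmatrix},\qquad y=\begin{pmatrix}2\\0\\-1\end{pmatrix}.\tag{1}$$

The algorithm of [10] outputs $(0,0,0)$, $(2,0,0)$ and $(2,1,-1)$. Between the last two, the flow also stays near $(5/2,0,-1/2)$ for a time $3\ln\ln(1/\alpha)+O(1)$.

### 1.1 Informal statement of the main result

**Theorem 1 (informal).** *For any dataset, as $\alpha\to0$, the flow follows one finite chain of heteroclinic orbits, uniformly in non-accelerated time. Each plateau between two orbits has a length equivalent to a constant times an iterated logarithm of $1/\alpha$. All saddles and jump times are computed by Algorithm 1. Every iterated logarithm occurs for some invertible feature matrix with entries in $\{0,1\}$.*

In particular, no dataset produces a plateau of length $\sqrt{\ln(1/\alpha)}$ or $(\ln\ln(1/\alpha))^2$. Hidden saddles are a degenerate phenomenon: for given features, they require labels in a finite union of hyperplanes. The uniform description is new for generic labels too, since it locates each transition up to $o(1)$, where the accelerated limit locates it up to $o(\ln(1/\alpha))$.

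Section 2 gives the setting and Section 3 constructs the algorithm. The main theorem is in Section 4, and related work is discussed in Section 5. Complete proofs are in the appendix.

## 2 Problem setup and leveraging the Lotka–Volterra structure

### 2.1 Setup

**Network and flow.** Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ be arbitrary, and let $L(\beta)=\frac1{2n}\|X\beta-y\|^2$. As in [10], the weights $(u,v)$ follow the gradient flow of $L(u\odot v)$ from $u_0=\sqrt2\alpha\mathbf 1$ and $v_0=\mathbf 0$. We write $\beta^\alpha(t)=u_t\odot v_t$.

We call $\beta$ a *saddle* if $\beta\odot\nabla L(\beta)=0$ and $\nabla L(\beta)\ne0$. A *heteroclinic orbit* is a solution on $\mathbb R$ of

$$\dot\gamma=-2|\gamma|\odot\nabla L(\gamma)\tag{2}$$

with distinct limits at $-\infty$ and $+\infty$.

**Iterated logarithms.** Set $\ell_1=\ln(1/\alpha)$ and $\ell_{k+1}=\ln\ell_k$. From here on, $\ell_1$ denotes this function, and the norm is written $\|\cdot\|_1$. Let $\Lambda$ be the space of finite real linear combinations of the $\ell_k$, without constant term. We order $\Lambda$ by comparing values for small $\alpha$, which is the lexicographic order on coefficients.

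If $P>0$ has leading term $a\ell_k$, we say that $P$ has *level* $k$, and we set $\lg P=\ell_{k+1}$. For a function $f$ of $\alpha$, we write

$$f\simeq P\quad\text{if } f-P \text{ has a finite limit as }\alpha\to0.$$

Vectors are treated coordinatewise. Note that $f/P\to1$ implies $\ln f\simeq\lg P$.

### 2.2 Leveraging the Lotka–Volterra structure

Given a matrix $A$ with columns $a_1,\dots,a_N$ and a vector $c\in\mathbb R^N$, the *system* $(A,c)$ is the equation on $\mathbb R_+^N$

$$\dot x=x\odot(c-A^\top Ax)=-x\odot\nabla q(x),\qquad q(x)=\tfrac12\|Ax\|^2-\langle c,x\rangle .$$

The network is such a system (compare [1, 2]). Indeed, $x^\pm=(u\pm v)^2/4$ satisfy $\beta=x^+-x^-$ and $\dot x^\pm=\mp2x^\pm\odot\nabla L(\beta)$. Thus $x=(x^+,x^-)$ solves the system with

$$A=\sqrt{2/n}\,[X,-X],\qquad c=\sqrt{2/n}\,A^\top y,\qquad x(0)=\tfrac{\alpha^2}{2}\mathbf 1,\tag{3}$$

and $q(x)=2L(\beta)-2L(0)$.

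**Displacement.** For a positive solution of any system, let $\theta=\ln x$ and define the *displacement* $z(t)=-\int_0^tAx(s)\,ds$. Then

$$\theta(t)=\theta(0)+tc+A^\top z(t).\tag{4}$$

With $\psi(t)=\theta(0)+tc$, the displacement solves

$$\dot z=-\sum_i a_i\,e^{\langle a_i,z\rangle+\psi_i(t)},\qquad z(0)=0.\tag{5}$$

Since $-se^s\le1/2$, we have $\frac{d}{dt}\|z\|^2\le\sum_ie^{\psi_i(t)}$, so solutions exist for all $t\geq0$. The same holds for solutions with zero coordinates, by restriction to their support.

**Logarithmic time.** Let $z$ and $w$ be the displacements of $(A,\mathbf 0)$ and $(A,\mathbf 1)$ from the same point $x(0)$. By (5) and the preceding bound,

$$z(t)=w(\ln(1+t)),\qquad\|z(t)\|^2\le t\,\|x(0)\|_1.\tag{6}$$

A system without growth, observed in logarithmic time, is therefore again a system of the same family. This identity drives the recursion.

**Notation.** For a set of indices $S$, $A_S$ is the corresponding submatrix of columns, and $\Pi_S$ is the orthogonal projector onto $\{a_i:i\in S\}^\perp$. We write $\mathbb R_+^S$ for the non-negative vectors supported in $S$.

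## 3 Intuitive construction of the hidden saddles and recursive algorithm

### 3.1 An illustrative example in dimension three

This subsection is heuristic, and its conclusions are proved in Appendix D. Consider the data (1), with time measured in units of $n/2=3/2$. If $r$ is the time integral of the residual $y-X\beta$, then

$$\ln x_j^\pm=\ln(\alpha^2/2)\pm(r_1+\dots+r_j).$$

**First jump.** The coordinates $x_1^+$ and $x_2^+$ both reach order one at time $\ell_1$. The best fit using them is $(2,0,0)$, so $x_2^+$ must return to zero. But the gradient in this coordinate vanishes at $(2,0,0)$. Hence $\dot x_2^+\approx-(x_2^+)^2$, and the decay is only of order $1/t$.

**Drift on the plateau.** The function $1/t$ is not integrable. Over a plateau of length proportional to $\ell_1$, it shifts $r_2$ by $-\ell_2$. As a result, $x_3^-$ activates at time $4\ell_1-\ell_2$ instead of $4\ell_1$. By then $x_2^+$ has size $1/\ell_1$.

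**Hidden saddle.** Being so small, $x_2^+$ takes no part in the second jump, which lands at $(5/2,0,-1/2)$. There it grows at rate $1/2$, so it needs a time $2\ell_2$ to recover. The last jump occurs at time $4\ell_1+\ell_2$.

### 3.2 Presentation of the full algorithm

In general, many inactive coordinates can have a vanishing gradient, and they interact. Once the active columns are projected out, these coordinates form a system with $c=\mathbf 0$. By (6), they go through saddle-to-saddle dynamics of their own in logarithmic time, and this can again be degenerate. The following algorithm records the result, with all times and log-sizes in $\Lambda$.

**Algorithm 1:** $\operatorname{Run}(A,c,\Theta,T)$

*Input:* log-sizes $\Theta\in\Lambda^N$ with $\Theta\le0$, and a horizon $T\in\Lambda_{\geq0}\cup\{\infty\}$.

If $N=0$, return $0$. Otherwise set $Z\gets0$ and repeat the following while $T>0$.

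1. $J\gets\{i:\Theta_i=0\}$.
2. If $q$ is unbounded below on $\mathbb R_+^J$, let $S$ be the largest support of a vector in $\mathbb R_+^J\cap\ker A$, and return $Z+\operatorname{Run}(\Pi_SA_{S^c},\mathbf 1,\Theta_{S^c},T)$.
3. Let $x^*$ be a minimiser of $q$ on $\mathbb R_+^J$ with largest support $S$. Set
$$\lambda\gets c-A^\top Ax^*,\qquad U\gets\{i:\lambda_i>0\},\qquad M\gets\{i\notin S:\lambda_i=0\}.$$
If $T=\infty$ and $U=\emptyset$, stop.
4. $\Delta_0\gets\min\{T,\ \min_{i\in U}(-\Theta_i/\lambda_i)\}$.
5. $W\gets\operatorname{Run}(\Pi_SA_M,\mathbf 1,\Theta_M,\lg\Delta_0)$.
6. $\Delta\gets\min\{T,\ \min_{i\in U}(-(\Theta_i+\langle a_i,W\rangle)/\lambda_i)\}$.
7. $(\Theta,Z,T)\gets(\Theta+A^\top W+\Delta\lambda,\ \ Z+W-\Delta Ax^*,\ \ T-\Delta)$.

When $T=0$, return $Z$.

**Algorithm 1 in words.** The set $J$ contains the coordinates of order one, and $x^*$ is the equilibrium to which they relax. The coordinates in $U$ are *unstable* there, and those in $M$ are *marginal*. Step 4 estimates the length of the plateau. Step 5 computes the drift caused by the marginal coordinates during that time, and Step 6 corrects the length accordingly. Step 2 occurs only in recursive calls, when the columns of some marginal coordinates cancel each other and freeze the directions they span.

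Largest supports exist by convexity. All minimisers in Step 3 have the same image $Ax^*$, so the choice among them does not affect the other steps.

**Proposition 1.** *Assume that $c=\mathbf 1$, or that $q$ is bounded below on $\mathbb R_+^N$. For $\Theta\le0$ and $T\in\Lambda_{\ge0}$, Algorithm 1 is well defined and terminates. For all positive solutions $x^\alpha$ with $\theta^\alpha(0)\simeq\Theta$, and all times $t(\alpha)\ge0$ with $t(\alpha)\simeq T$,*

$$z^\alpha(t(\alpha))\simeq\operatorname{Run}(A,c,\Theta,T).$$

**Outputs for the network.** We call $\operatorname{Run}(A,c,-2\ell_1\mathbf 1,\infty)$ on the system (3). We show in Appendix C that it stops after a finite number $p$ of complete loops. Let $T_j$ be the sum of the first $j$ values of $\Delta$, with $T_0=0$.

Let $x_0^*,\dots,x_p^*$ be the successive minimisers in Step 3 of this outer call. When there are several, we take the one minimising $\sum_i(x_i\ln x_i-x_i)$. Set $\beta_j=(x_j^*)^+-(x_j^*)^-$, where the superscripts denote the two blocks of coordinates. For $j<p$, we say that $\beta_j$ is **hidden** if $T_{j+1}-T_j$ has level at least $2$.

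### 3.3 Outputs for generic labels and for step-function features

**Proposition 2.** *For every $X$, and every $y$ outside a finite union of hyperplanes depending on $X$, all the $T_j$ are multiples of $\ell_1$. In particular, no saddle is hidden.*

On these hyperplanes, arbitrarily many time scales can coexist. Let $B_k$ be the $(k+1)\times(k+1)$ upper triangular matrix of ones, whose columns are step functions. Let $y^{(k)}=(2,0,\dots,0,-1)\in\mathbb R^{k+1}$. The data (1) are $(B_2,y^{(2)})$.

**Proposition 3.** *Let $K\ge2$, let $X=\operatorname{diag}(B_1,\dots,B_K)$, and let $y=(y^{(1)},\dots,y^{(K)})$. Then $p=2K$, and the saddles $\beta_2,\dots,\beta_{2K-1}$ are all hidden. The gaps $T_{j+1}-T_j$ for $j=2,\dots,K$ are, in this order,*

$$\tfrac n2\ell_K,\quad\tfrac n2\ell_{K-1},\quad\dots,\quad\tfrac n2\ell_2 .$$

This matrix $X$ is invertible, so it satisfies the general position assumption of [10]. Their algorithm reports two jumps, whatever the value of $K$.

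## 4 Uniform convergence towards the chain defined by Algorithm 1

**Theorem 2.** *Let $X$ and $y$ be arbitrary, and let $(\beta_j,T_j)_{0\le j\le p}$ be the outputs of Algorithm 1. There are heteroclinic orbits $\gamma_1,\dots,\gamma_p$, independent of $\alpha$, with $\gamma_j(-\infty)=\beta_{j-1}$ and $\gamma_j(+\infty)=\beta_j$, such that*

$$\sup_{t\ge0}\Big\|\beta^\alpha(t)-\sum_{j=1}^p\big(\gamma_j(t-T_j)-\beta_{j-1}\big)\Big\|\xrightarrow[\alpha\to0]{}0.\tag{7}$$

*Moreover, $\beta_0=0$, the times satisfy $0<T_1<\dots<T_p$ in $\Lambda$, and $L(\beta_j)$ is strictly decreasing in $j$. The points $\beta_j$ with $j<p$ are saddles, and $\beta_p$ has minimum norm $\|\cdot\|_1$ among the minimisers of $L$.*

The decomposition is unique. Indeed, for $P\in\Lambda_{>0}$, (7) shows that $s\mapsto\beta^\alpha(P+s)$ converges to $\gamma_j$ if $P=T_j$, and to a constant otherwise.

**Corollary 1.**

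1. *(Plateaus.) For every small $\varepsilon>0$ and every $j<p$, the time spent within distance $\varepsilon$ of $\beta_j$ is $T_{j+1}-T_j+O(1)$. It is thus equivalent to $a\ell_k$ for some $a>0$ and $k\geq1$. The time spent at distance more than $\varepsilon$ from $\{\beta_0,\dots,\beta_p\}$ is $O(1)$.*
2. *(Path.) The set $\{\beta^\alpha(t):t\ge0\}$ converges in Hausdorff distance to the union of the orbits $\gamma_j$ and the points $\beta_j$.*
3. *(Accelerated limit.) Outside finitely many values of $t$, $\beta^\alpha(\ell_1t)$ converges to a piecewise constant process. Its values are $\beta_p$ and the saddles which are not hidden.*

**Comparison with the accelerated limit.** Under general position, [10, Theorem 2] identifies the process in item 3 with the output of the saddle-to-saddle algorithm. The hidden saddles are therefore exactly those which that algorithm omits.

The connecting paths in [10] are obtained by extracting a subsequence, and their argument allows these paths to cross further critical points. Item 2 shows that the path does not depend on the subsequence, even when several coordinates activate together.

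**After the last jump.** At $\beta_p$ the whole gradient vanishes, so every inactive coordinate is marginal. The recursion then describes the small weights at times polynomial in $1/\alpha$.

**Proposition 4.** *Let $\Theta$ and $S$ be the final values in the outer call. For every $\kappa>0$,*

$$\theta^\alpha(\alpha^{-\kappa})\simeq\Theta+A^\top\operatorname{Run}(\Pi_SA_{S^c},\mathbf 1,\Theta_{S^c},\kappa\ell_1).$$

This call has non-zero columns whenever the final active features do not span the column space of $X$, as is usual in noiseless sparse recovery.

### 4.1 High level sketch of the proof

Near an equilibrium, the unstable and the strictly stable coordinates vary exponentially, so their time integrals are small. Only the marginal coordinates have a lasting effect. They follow the reduced system of Step 5, with rates that are wrong by a factor $1+O(\varepsilon)$.

This error persists for a diverging time, so Grönwall's inequality gives nothing. We show instead that the solution of (5) is **Lipschitz in $\psi$ for the supremum norm, with a constant independent of the time horizon**. The error therefore remains $O(\varepsilon)$ throughout the plateau and the following jump.

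An induction on the number of coordinates gives the expansion of the reduced system, and hence the exit time. Letting $\varepsilon\to0$ shows that the log-sizes after the jump again have an expansion in $\Lambda$, so the argument can be repeated.

## 5 Further discussion and conclusion

**The first time scale.** The algorithm of [10] coincides with the adaptive inverse scale space method [3]. Berthier and Pillaud-Vivien [2] obtain the limiting dual trajectory and loss without general position, still on the scale $\ln(1/\alpha)$. Zhao et al. [13] treat deeper and more general diagonal models. They assume that one coordinate activates at a time, and that no inactive coordinate at the activation threshold has a vanishing gradient. The latter is the situation which creates the hidden saddle in Section 3.1.

**Iterated logarithms in gradient flows.** Iterated logarithms are known to appear in the long-time behaviour of a single degenerate trajectory. Soudry et al. [11] find them for separable classification on degenerate datasets. Haiden, Katzarkov, Kontsevich and Pandit [6, 7] find them for flows on quiver representations and related geometric flows. The idea of passing repeatedly to logarithmic time comes from these works.

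In our problem the initial condition degenerates together with the horizon. Small coordinates can then wake up at every depth of the recursion, and the logarithmic corrections decide which saddles are visited.

**Polyhedral reflection maps.** Our stability estimate is a smooth analogue of the Lipschitz continuity of the Skorokhod map, or stop operator, on a polyhedron [4, 5, 9]. Its Lyapunov function is adapted from that literature [4, 8].

**Conclusion.** We have determined every saddle at which a 2-layer diagonal linear network stalls, and the time it spends there up to a bounded error. Our result gives no rate in (7), and it defines the orbits $\gamma_j$ as limits rather than in closed form. We also do not know the largest level that can occur with $d$ features.

---

**Organisation of the Appendix.** Appendix A contains three lemmas on a fixed system. Appendix B proves Proposition 1. Appendix C proves the results of Section 4, and Appendix D those of Section 3.3.

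## A General results on the flow

**Lemma 1 (stability).** *For every matrix $A$ there is a constant $C_A$ with the following property. If $z$ and $\tilde z$ solve (5) on $[0,t_0]$ with continuous inputs satisfying $\|\psi(t)-\tilde\psi(t)\|_\infty\le\eta$, then $\|z(t)-\tilde z(t)\|\le C_A\eta$ on $[0,t_0]$.*

*Proof.* We may assume $A\ne0$. Let $g=z-\tilde z$. By the mean value theorem,

$$\dot g=-\sum_iD_i(t)\,a_i\big(\langle a_i,g\rangle+\eta_i(t)\big),\qquad D_i>0,\quad|\eta_i|\le\eta .$$

Let $\mathcal E$ be the finite family of subspaces spanned by subsets of the columns, including $\{0\}$. For $E\in\mathcal E$, let $\Pi_E$ project onto $E^\perp$. Set

$$R=\max_i\|a_i\|,\qquad\rho=\min\{\|\Pi_Ea_i\|:E\in\mathcal E,\ a_i\notin E\}>0 .$$

Define $b_0=0$ and $b_{k+1}=b_k+(R\sqrt{b_k}+1)^2/\rho^2$, and let

$$V(t)=\max_{E\in\mathcal E}\big(\|\Pi_Eg(t)\|^2+\eta^2b_{\dim E}\big).$$

Suppose that $E$, of dimension $k$, attains the maximum at time $t$. Comparison with $\{0\}$ gives $\|g-\Pi_Eg\|\le\eta\sqrt{b_k}$. Hence $\langle a_i,g\rangle+\eta_i$ differs from $\langle a_i,\Pi_Eg\rangle$ by at most $\eta(R\sqrt{b_k}+1)$.

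For $a_i\notin E$, comparison with $E+\mathbb Ra_i$ gives

$$\frac{\langle a_i,\Pi_Eg\rangle^2}{\|\Pi_Ea_i\|^2}\ge\eta^2(b_{k+1}-b_k),\qquad\text{so}\qquad|\langle a_i,\Pi_Eg\rangle|\ge\eta(R\sqrt{b_k}+1).$$

For $a_i\in E$, we have $\langle a_i,\Pi_Eg\rangle=0$. In both cases $\langle a_i,\Pi_Eg\rangle(\langle a_i,g\rangle+\eta_i)\ge0$, and therefore $\frac d{dt}\|\Pi_Eg\|^2\le0$ at time $t$.

The right derivative of $V$ is thus non-positive everywhere. It follows that $\|g(t)\|^2\le V(t)\le V(0)=\eta^2b_{\operatorname{rank}A}$. ∎

The next two proofs use $\mathrm{KL}(\bar x,x)=\sum_i(\bar x_i\ln(\bar x_i/x_i)-\bar x_i+x_i)$, where a term with $\bar x_i=0$ equals $x_i$. Its sublevel sets in $x$ are compact, and they shrink to $\bar x$ as the level tends to $0$. Along a solution whose support contains that of $\bar x$,

$$\tfrac d{dt}\mathrm{KL}(\bar x,x)=-\langle x-\bar x,\nabla q(x)\rangle.\tag{8}$$

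**Lemma 2 (relaxation).** *If $q$ is bounded below on $\mathbb R_+^J$, every solution with support $J$ converges to a minimiser of $q$ on $\mathbb R^J_+$ with largest support.*

*Proof.* A quadratic function bounded below on a polyhedron attains its infimum (the Frank–Wolfe theorem). Let $\bar x$ be any minimiser. By convexity, the right side of (8) is at most $q(\bar x)-q(x)\le0$.

So $x(t)$ is bounded and $q(x(t))-q(\bar x)$ is integrable. Some sequence $x(t_k)$ with $t_k\to\infty$ therefore converges to a minimiser $x^*$. The non-increasing function $\mathrm{KL}(x^*,x(t))$ tends to $0$ along this sequence, so $x(t)\to x^*$.

Finally, the boundedness of $\mathrm{KL}(\bar x,x(t))$ forces $\operatorname{supp}\bar x\subset\operatorname{supp}x^*$. ∎

**Lemma 3 (plateau).** *Let $x^*$ be an equilibrium with support $S$, and define $\lambda,U,M$ as in Step 3. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds.*

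*Let $x(0)>0$ satisfy $\|x(0)-x^*\|<\delta$. Let $t^*\in(0,\infty]$ be the first time at which $x_i=\delta$ for some $i\in U$. Let $w$ be the displacement of $(\Pi_SA_M,\mathbf 1)$ from $x_M(0)$. Then for all finite $t\le t^*$,*

$$\|x(t)-x^*\|\le\varepsilon,\qquad\|z(t)+tAx^*-w(\ln(1+t))\|\le\varepsilon .$$

*Moreover, $t^*<\infty$ if $U\neq\emptyset$.*

*Proof.* Here $o(1)$ refers to $\delta\to0$, uniformly in $x(0)$ and in $t\le t^*$. Note that $\lambda_i=0$ for $i\in S$.

Fix a ball around $x^*$ on which $(c-A^\top Ax)_i/\lambda_i\ge1/2$ whenever $\lambda_i\ne0$. As long as $x$ stays in this ball and $t\le t^*$, each such coordinate is monotone, is at most $\delta$, and satisfies $|\dot x_i|\ge|\lambda_i|x_i/2$. Hence

$$\int_0^tx_i\le2\delta/|\lambda_i|\qquad(\lambda_i\ne0).\tag{9}$$

By (8),

$$\tfrac d{dt}\mathrm{KL}(x^*,x)=\langle\lambda,x\rangle-\|A(x-x^*)\|^2\le\sum_{i\in U}\lambda_ix_i .$$

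Thus $\mathrm{KL}(x^*,x(t))\le\mathrm{KL}(x^*,x(0))+2N\delta=o(1)$. For small $\delta$, the solution cannot leave the ball before $t^*$, and $x(t)=x^*+o(1)$. The coordinates in $U$ grow exponentially in the ball, so $t^*<\infty$ if $U\ne\emptyset$.

Now set

$$\zeta(t)=z(t)+tAx^*,\qquad\xi(t)=-\int_0^t\Pi_SA_Mx_M .$$

Equation (4) reads $\theta(t)=\theta(0)+t\lambda+A^\top\zeta(t)$. For $i\in S$, it gives $\langle a_i,\zeta\rangle=\theta_i(t)-\theta_i(0)=o(1)$, so $\zeta-\Pi_S\zeta=o(1)$. By (9), $\Pi_S\zeta-\xi=o(1)$. Therefore $\zeta-\xi=o(1)$.

For $i\in M$, it follows that

$$x_i(t)=\exp\big(\langle\Pi_Sa_i,\xi(t)\rangle+\theta_i(0)+o(1)\big).$$

So $\xi$ solves (5) for the matrix $\Pi_SA_M$, with an input uniformly within $o(1)$ of the constant $\theta_M(0)$. By Lemma 1 and (6), $\xi(t)=w(\ln(1+t))+o(1)$. ∎

## B Proof of Proposition 1

We first analyse a single loop. Write $\operatorname{osc}f=\limsup_{\alpha,\alpha'\to0}\|f(\alpha)-f(\alpha')\|$. This quantity is subadditive, and $f\simeq P$ if and only if $\operatorname{osc}(f-P)=0$.

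Consider positive solutions with $\theta^\alpha(0)\simeq\Theta\le0$. Then $x^\alpha(0)$ has a limit, whose support is $J=\{i:\Theta_i=0\}$. Let $\Gamma$ be the solution started at this limit. By continuous dependence, $x^\alpha\to\Gamma$ uniformly on bounded time intervals.

**Lemma 4 (one loop).** *Suppose that $q$ is bounded below on $\mathbb R^J_+$. Let $x^*=\Gamma(+\infty)$, and define $S,\lambda,U,M$ as in Step 3. Assume that Proposition 1 holds for $(\Pi_SA_M,\mathbf 1)$, and write $\mathcal W(P)=\operatorname{Run}(\Pi_SA_M,\mathbf 1,\Theta_M,P)$.*

*(a) Suppose $U=\emptyset$. If $\ln t(\alpha)\simeq P>0$, then $z^\alpha(t(\alpha))+t(\alpha)Ax^*\simeq\mathcal W(P)$.*

*(b) Let $T\in\Lambda_{>0}\cup\{\infty\}$, and suppose $T\neq\infty$ or $U\ne\emptyset$. Define $\Delta_0,W,\Delta$ by Steps 4–6, and let $\Theta'=\Theta+A^\top W+\Delta\lambda$. Then $\Delta>0$, $\|W\|=O(\sqrt{\Delta_0})$ and $\Theta'\le0$. For every $s\in\mathbb R$,*

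$$z^\alpha(\Delta+s)\simeq W-\Delta Ax^*,\qquad\theta^\alpha(\Delta+s)\simeq\Theta' .$$

*(c) For every $\varepsilon>0$ there is $K$ such that, for small $\alpha$, $\|x^\alpha(t)-x^*\|\le\varepsilon$ on $[K,\infty)$ in case (a), and on $[K,\Delta-K]$ in case (b).*

*Proof.* **Entering the plateau.** Fix $\varepsilon>0$, take $\delta$ from Lemma 3, and choose $t_0$ with $\|\Gamma(t_0)-x^*\|<\delta$. Then $\theta^\alpha(t_0)\simeq\Theta$ and $z^\alpha(t_0)\simeq0$.

For small $\alpha$, Lemma 3 applies from time $t_0$. Let $t^\alpha>t_0$ be the resulting exit time, and let $w^\alpha$ be the reduced displacement. Define

$$h^\alpha(t)=z^\alpha(t_0)+t_0Ax^*+w^\alpha(\ln(1+t-t_0)).$$

Lemma 3, the bound in (6), and our assumption on the reduced system give, respectively,

$$\|x^\alpha(t)-x^*\|\le\varepsilon\quad\text{and}\quad\|z^\alpha(t)+tAx^*-h^\alpha(t)\|\le\varepsilon\qquad(t_0\le t\le t^\alpha),\tag{10}$$

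$$\|h^\alpha(t)\|=O(1+\sqrt t)\quad\text{uniformly in }\alpha\text{ and }t\geq t_0,\tag{11}$$

$$h^\alpha(t(\alpha))\simeq\mathcal W(P)\quad\text{whenever }\ln t(\alpha)\simeq P>0.\tag{12}$$

Implicit constants may depend on $\varepsilon$, but $\mathcal W$ does not.

If $U=\emptyset$, then $t^\alpha=\infty$. By (10) and (12), the difference of the two sides in (a) has oscillation at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, (a) follows. The first case of (c) is contained in (10).

**Locating the exit.** We turn to (b). By Lemma 2, $x^*$ minimises $q$ on $\mathbb R_+^J$, so $U\cap J=\emptyset$ and $\Delta_0>0$. Taking $t=\Delta_0$ in (11) and (12) gives $\|W\|=O(\sqrt{\Delta_0})$. Hence $\Delta/\Delta_0\to1$, and $\Delta>0$.

Let $\sigma=\min(t^\alpha,T)$, which is finite. By (4) and (10), for $i\in U$,

$$\theta_i^\alpha(\sigma)=\Theta_i+\lambda_i\sigma+\langle a_i,h^\alpha(\sigma)\rangle+O(1).$$

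The left side is at most $\ln\delta$, with equality for some $i$ if $\sigma<T$. Therefore

$$\sigma=\min\Big\{T,\ \min_{i\in U}\frac{-\Theta_i-\langle a_i,h^\alpha(\sigma)\rangle}{\lambda_i}\Big\}+O(1).\tag{13}$$

By (11), $\sigma=\Delta_0+O(1+\sqrt\sigma)$, so $\sigma/\Delta_0\to1$. Now (12) gives $h^\alpha(\sigma)\simeq W$, and (13) improves to $\sigma=\Delta+O(1)$.

There is thus a constant $K\ge t_0$ such that $\Delta-K\le t^\alpha$ for small $\alpha$. This proves (c).

**Before the jump.** Fix $s_0\le-K$. By (10), (12) and (4),

$$\operatorname{osc}\big(z^\alpha(\Delta+s_0)-W+\Delta Ax^*\big)\le2\varepsilon,\qquad\operatorname{osc}\big(\theta^\alpha(\Delta+s_0)-\Theta'\big)\le2\|A\|\varepsilon .$$

In particular, $\theta^\alpha(\Delta+s_0)-\Theta'$ is bounded for small $\alpha$. Since $x^\alpha(\Delta+s_0)$ is bounded, we get $\Theta'\le0$.

**Through the jump.** Given $s\in\mathbb R$, take $s_0\le\min(s,-K)$. Let $\nu$ be a cluster point of $\theta^\alpha(\Delta+s_0)-\Theta'$.

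The point $\exp(\Theta'+\nu)$ converges as $\alpha\to0$. So the displacement at time $s-s_0$ of the solution started there converges too. By Lemma 1, this displacement is within $2C_A\|A\|\varepsilon+o(1)$ of $z^\alpha(\Delta+s)-z^\alpha(\Delta+s_0)$. Consequently,

$$\operatorname{osc}\big(z^\alpha(\Delta+s)-W+\Delta Ax^*\big)\le(2+4C_A\|A\|)\,\varepsilon .$$

The left side does not depend on $\varepsilon$, so it is zero. The statement on $\theta^\alpha$ follows from (4). ∎

*Proof of Proposition 1.* We first treat $c=\mathbf 1$ by induction on $N$, the case $N=0$ being trivial. Every recursive call has fewer columns:

- In Step 2, $S\ne\emptyset$, since otherwise $q$ would be coercive on $\mathbb R_+^J$.
- In Step 5, either $S\ne\emptyset$, or $x^*=0$, $\lambda=\mathbf 1$ and $M=\emptyset$.

We then treat general $c$, whose recursive calls are covered by the case $c=\mathbf 1$. In both situations we may assume the proposition for all recursive calls, and the argument is the same.

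**Zero horizon.** If $T=0$, then $t(\alpha)$ and $x^\alpha(0)$ converge. Hence $z^\alpha(t(\alpha))\simeq0$, as required.

**Step 2.** This step can only occur when $c=\mathbf 1$. By (6), $z^\alpha(t(\alpha))$ is the displacement of $(A,\mathbf 0)$ at time $e^{t(\alpha)}-1$, and $\ln(e^{t(\alpha)}-1)\simeq T>0$.

For the system $(A,\mathbf 0)$, the minimisers on $\mathbb R_+^J$ form the set $\mathbb R_+^J\cap\ker A$. So $Ax^*=0$, $\lambda=0$, $U=\emptyset$ and $M=S^c$. Lemma 4(a) gives exactly the recursive call of Step 2.

**Steps 3–7.** Since $t(\alpha)-\Delta\simeq T-\Delta\ge0$, we can choose $s$ with $\Delta+s\le t(\alpha)$ for small $\alpha$. By Lemma 4(b), the displacement up to time $\Delta+s$ is $\simeq W-\Delta Ax^*$. The solutions restarted at that time satisfy the hypotheses with $(\Theta',T-\Delta)$ in place of $(\Theta,T)$.

Displacements add, so Step 7 is correct. Applying this to the family $\theta^\alpha(0)=\Theta$ shows that the algorithm is well defined.

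**Termination.** Suppose that $T-\Delta>0$, and let $J'$ be the next value of $J$. By Step 6, $J'$ contains some $i\in U$. It also contains $S$, because $\lambda_S=0$ and $W$ lies in the range of $\Pi_S$.

Since $\partial_iq(x^*)=-\lambda_i<0$, the infimum of $q$ on $\mathbb R_+^{J'}$ is strictly smaller than on $\mathbb R_+^J$. So no set $J$ occurs twice, and the number of loops is finite. ∎

## C Proofs of Theorem 2, Corollary 1 and Proposition 4

*Proof of Theorem 2.* **The chain.** For the system (3), $q$ is bounded below and $\theta^\alpha(0)\simeq-2\ell_1\mathbf 1$. Apply Lemma 4(b) repeatedly with $T=\infty$, restarting at $s=0$ each time. The termination argument above shows that $U=\emptyset$ after a finite number $p$ of loops, and that the minimum of $q$ strictly decreases from one loop to the next.

For $1\le j\le p$ and every $s\in\mathbb R$, Lemma 4(b) shows that $x^\alpha(T_j+s)$ has a limit $\Gamma_j(s)$. By continuous dependence, $\Gamma_j$ is a solution on $\mathbb R$ and the convergence is locally uniform.

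Set $x_0^*=0$ and $x_j^*=\Gamma_j(+\infty)$. We check below that this agrees with the choice made in Section 3.2. With $T_{p+1}=\infty$, Lemma 4(c) gives, for every $\varepsilon>0$, a constant $K$ such that for small $\alpha$,

$$\|x^\alpha(t)-x_j^*\|\le\varepsilon\qquad(T_j+K\le t\le T_{j+1}-K,\quad0\le j\le p).\tag{14}$$

In particular, $\Gamma_j(-\infty)=x^*_{j-1}$.

Let $\gamma_j=\Gamma_j^+-\Gamma_j^-$. The product $x^+\odot x^-$ is constant and equal to $\frac{\alpha^4}{4}\mathbf 1$, so $\Gamma_j^++\Gamma_j^-=|\gamma_j|$. Hence $\gamma_j$ solves (2), and each $\beta_j$ is an equilibrium of (2). Since $\lambda=(-2\nabla L,2\nabla L)$, we have $U=\emptyset$ exactly when $\nabla L=0$. So $\beta_p$ minimises $L$, and the earlier $\beta_j$ are saddles.

**Uniform convergence.** Denote the sum in (7) by $\Sigma^\alpha(t)$. If $K$ is large, telescoping shows that $\Sigma^\alpha$ is within $\varepsilon$ of $\beta_j$ on the interval in (14).

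On $[T_j-K,T_j+K]$ with $j\geq1$, both $\Sigma^\alpha(t)$ and $\beta^\alpha(t)$ equal $\gamma_j(t-T_j)+o(1)$ uniformly, because the gaps between the $T_j$ diverge. On $[0,K]$, both tend to $0$ uniformly. As $\varepsilon$ is arbitrary, (7) follows.

**Identification of the saddles.** By (3) and (4),

$$\theta^\alpha(t)\in\ln(\alpha^2/2)\mathbf 1+\operatorname{range}A^\top .$$

Let $j\geq1$ and $S=\operatorname{supp}x_j^*$. The coordinates in $S$ of $\theta^\alpha(T_j+s)$ converge, while $\ln(\alpha^2/2)$ diverges. Projecting onto $\ker A_S$ shows that both $\mathbf 1_S$ and $\ln\Gamma_j(s)_S$ lie in $\operatorname{range}A_S^\top$. Letting $s\to\infty$, so does $\ln(x_j^*)_S$.

This is the optimality condition for minimising $\sum_i(x_i\ln x_i-x_i)$ over $\{x\in\mathbb R_+^S:Ax=Ax_j^*\}$. That set is the set of all minimisers in Step 3, because $S$ is the largest support and $q$ depends only on $Ax$.

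**The final point.** Step 7 preserves the property $\Theta\in-2\ell_1\mathbf 1+A^\top\Lambda^n$. Taking the coefficient of $\ell_1$ in the final $\Theta\le0$ yields a vector $r$ with $A^\top r\le\mathbf 1$, with equality on the support of $x_p^*$.

Let $\beta$ minimise $L$, and let $x$ consist of its positive and negative parts. Then $Ax=Ax_p^*$, so

$$\|\beta\|_1=\langle\mathbf 1,x\rangle\ge\langle r,Ax\rangle=\langle\mathbf 1,x_p^*\rangle=\|\beta_p\|_1 .\qquad∎$$

*Proof of Corollary 1.* The $\beta_j$ are distinct, and the complement of the intervals in (14) has bounded length. This gives item 1. Item 2 follows from (14) and the locally uniform convergence around each $T_j$.

For item 3, let $t_j$ be the coefficient of $\ell_1$ in $T_j$, with $t_{p+1}=\infty$. By (14), $\beta^\alpha(\ell_1t)\to\beta_j$ for $t\in(t_j,t_{j+1})$. This interval is empty exactly when $\beta_j$ is hidden. ∎

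*Proof of Proposition 4.* Restart the flow at $T_p$, where $\lambda=0$ and $M=S^c$. Apply Lemma 4(a) with $t(\alpha)=\alpha^{-\kappa}-T_p$, whose logarithm is $\simeq\kappa\ell_1$, and conclude with (4). ∎

## D Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\tilde y=\sqrt{2/n}\,y$. In the outer call, $\lambda=A^\top(\tilde y-Ax^*)$. Since $\lambda_S=0$ and $Ax^*\in\operatorname{range}A_S$, we have $\tilde y-Ax^*=\Pi_S\tilde y$. Thus $\lambda_i=\langle\Pi_Sa_i,\tilde y\rangle$.

Exclude the hyperplanes $(\Pi_Sa_i)^\perp$, over all $S$ and $i$ with $\Pi_Sa_i\ne0$. Then $\Pi_SA_M=0$ in every loop, so $W=0$. By induction, $\Theta$ and $\Delta$ are always multiples of $\ell_1$. ∎

*Proof of Proposition 3.* The blocks evolve independently. Fix $k$ and measure time in units of $n/2$. Block $k$ is then the system with $A=[B_k,-B_k]$ and $c=A^\top y^{(k)}$. We index its columns by $\pm j$, so that $a_{\pm j}=\pm(e_1+\dots+e_j)$. Write $P_j=\ell_2+\dots+\ell_j$, with $P_1=0$.

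**A recursive call.** For $2\le m\le k+1$, let $A^{(m)}$ have the columns $e_m+\dots+e_j$, $m\le j\le k$. We claim that

$$\operatorname{Run}(A^{(m)},\mathbf 1,0,\ell_m)=-\sum_{j=m}^k\ell_je_j.\tag{15}$$

For $m=k+1$ there are no columns and both sides vanish. Otherwise, the columns are independent, and each has inner product $1$ with the first column $e_m$. So the unique minimiser is $x^*=(1,0,\dots,0)$, and $\lambda=0$. Hence $\Delta_0=\Delta=\ell_m$, and Step 5 calls $\operatorname{Run}(A^{(m+1)},\mathbf 1,0,\ell_{m+1})$. Downward induction on $m$ proves (15).

We also observe that, in a call whose horizon has level at least $2$, all updates of $\Theta$ are $o(\ell_1)$, by Lemma 4(b). A coordinate for which $-\Theta_i$ has level $1$ then never enters $J$ and never attains a minimum in Steps 4 and 6. The same is true in all deeper calls, so such a coordinate can be deleted.

**First loop.** Here $\lambda_{\pm j}=\pm2$ for $j\le k$, and $\lambda_{\pm(k+1)}=\pm1$. So $M=\emptyset$ and $\Delta=\ell_1$. Afterwards,

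$$\Theta_{+j}=0,\quad\Theta_{-j}=-4\ell_1\quad(j\le k),\qquad\Theta_{+(k+1)}=-\ell_1,\quad\Theta_{-(k+1)}=-3\ell_1 .$$

**Second loop.** The saddle is $2e_1$, with residual $-e_{k+1}$. The only unstable coordinate is $-(k+1)$, with rate $1$, so $\Delta_0=3\ell_1$.

After the deletion just described, Step 5 is the call (15) with $m=2$. Thus $W=-\sum_{j=2}^k\ell_je_j$ and $\Delta=3\ell_1-P_k$. Afterwards, $\Theta_{+j}=-P_j$ for $j\le k$, and $\Theta_{-(k+1)}=0$. All other entries are $-4\ell_1+o(\ell_1)$.

**Third loop.** Now $J=\{+1,-(k+1)\}$, and the best fit is $(2+\frac1k)e_1-\frac1ke_{k+1}$. For $k=1$ it interpolates, and the algorithm stops.

For $k\ge2$, the residual is $(0,\frac1k,\dots,\frac1k,\frac1k-1)$. So $U=\{+2,\dots,+k\}$, with $\lambda_{+j}=(j-1)/k$. The marginal columns $a_{-1}$ and $a_{+(k+1)}$ lie in the active span, so $W=0$. Comparing coefficients of $\ell_2$ gives

$$\Delta=\min_{2\le j\le k}\frac{kP_j}{j-1}=\frac{kP_k}{k-1}.$$

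The next set $J=\{+1,+k,-(k+1)\}$ supports the interpolator $2e_1+e_k-e_{k+1}$, and the algorithm stops.

**Assembling the blocks.** Block $k$ jumps at times

$$\ell_1,\qquad4\ell_1-P_k,\qquad\text{and, if }k\ge2,\quad4\ell_1+\frac{P_k}{k-1}.$$

With $k=2$ and $n=3$, this proves the claims made about the data (1).

For the full dataset, uniqueness of the decomposition (7) shows that the jump times are the union of those of the blocks:

$$\ell_1<4\ell_1-P_K<\dots<4\ell_1-P_1<4\ell_1+\frac{P_K}{K-1}<\dots<4\ell_1+P_2 .$$

There are $2K$ of them, and all but the first have leading term $4\ell_1$. So $\beta_2,\dots,\beta_{2K-1}$ are hidden. Finally, $P_k-P_{k-1}=\ell_k$, and restoring the time unit $n/2$ gives the stated gaps. ∎
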